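# Heterogeneity Matters for Every Algorithm: The Sample Complexity of Non-convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for FedAvg, SCAFFOLD and FedProx get worse as the clients' distributions move apart. Since these are upper bounds for particular algorithms, they do not say whether heterogeneous data are actually harder to learn from. We answer this question for Lipschitz, smooth losses, allowing unlimited communication, computation and data reuse. Consider $m$ clients with within-client gradient variance $\sigma^2$, gradient dissimilarity $\zeta$, smoothness $\beta$ and initial gap $\Delta$. For $\epsilon,\sigma,\zeta\le\sqrt{\beta\Delta}$, the dimension-free number of samples needed to make the population gradient at most $\epsilon$ is

$$\tilde\Theta\Big(m+\frac{\beta\Delta}{\epsilon^2}\Big(1+\frac{\sigma}{\epsilon}+\min\Big\{\frac{\zeta}{\epsilon},\sqrt m\Big\}\Big)\Big).$$

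With many clients, heterogeneity therefore costs as much as sampling noise of the same size, even if every client is almost noiseless. It can slow the optimal rate from $n^{-1/2}$ to $n^{-1/3}$, and it can reduce the speedup from $m$ clients to $\sqrt m$. The cost disappears for convex losses and for uniformly bounded noise.

## 1 Introduction

In federated learning, clients holding data from different distributions train one model. FedAvg [2] averages locally trained models, and FedProx [3] and SCAFFOLD [4] limit the drift caused by local training. Heterogeneity is usually regarded as an obstacle to optimization, which enough communication will remove.

Sun, Niu and Wei [1] argued that heterogeneity also harms generalization. Their stability bounds for these three algorithms depend on the sum of a heterogeneity term, the sampling noise $\sigma$, and the population gradient norm along the trajectory. As they point out, the bounds need not be tight. The heterogeneity term could come from the analysis, or from the choice of algorithm.

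There is a simple reason to suspect that it does. At any fixed model, the pooled empirical gradient has variance at most $\sigma^2/n$, however different the clients are. A server that collects all the data might therefore be expected to pay nothing for heterogeneity.

We show that this expectation is correct for convex losses and false for non-convex losses. In the non-convex case we determine the cost up to logarithmic factors.

### 1.1 Related work

**Convergence and oracle complexity.** The effect of heterogeneity on communication rounds and gradient evaluations has been studied extensively [4, 5, 6, 7]. For a single objective, the oracle complexity of finding stationary points is known in the deterministic [8] and stochastic [9] settings. SPIDER [10] attains the stochastic bound under mean-squared smoothness. Some oracle lower bounds allow samples to be revisited [9, 11], but they charge for each evaluation. They do not constrain a learner that knows every sampled loss function in full.

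**Generalization and sample complexity.** Heterogeneity-dependent generalization upper bounds appear in [1, 12]. Foster et al. [13] distinguished sample complexity from oracle complexity and showed that $\tilde\Theta(\sigma^2/\epsilon^2)$ i.i.d. samples are needed for convex losses. Arora et al. [14] drew attention to the corresponding non-convex question. We know of no earlier lower bound in which differences between participating clients increase the sample complexity of an unrestricted learner at a fixed within-client variance. Table 1 compares the settings.

**Table 1.** C and NC denote convex and non-convex losses.

| Reference | Loss | Algorithms | Quantity | Heterogeneity |
|---|---|---|---|---|
| [1] | C, NC | FedAvg, SCAFFOLD, FedProx | Generalization gap | Upper bounds |
| [9] | NC | First-order | Oracle calls | One distribution |
| [13] | C | All | Samples | One distribution |
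| Theorem 1 | C | Regularized ERM | Samples | No cost |
| Theorem 2 | NC | All | Samples | Matching bounds |

**Earlier ideas used here.** The upper bounds adapt recursive regularization [13, 15] and SPIDER [10], with the descent inequality used in [16]. The lower bound draws on the following:

- chain functions [8] and orthogonal blocks as in finite-sum lower bounds [10];
- replicated secret sharing [17];
- the embedding of a search path as a trench in a landscape [18, 19];
- nearest-point maps for sets of positive reach [20];
- Frank–Wolfe steps [21].

The tail norms in our chains were suggested by Bourgain's embedding of trees [22]. The principle that adaptivity exhausts a sample comes from adaptive data analysis [23].

### 1.2 Our contributions

(1) We determine the dimension-free sample complexity of non-convex federated learning up to logarithms, with every individual loss Lipschitz and smooth as in [1] (Section 5.2). The main contribution is the lower bound for the heterogeneity term $\min\{\zeta/\epsilon,\sqrt m\}$. The other terms concern a single distribution, and we derive them from the same construction to keep the result self-contained. (2) We show that heterogeneity changes the exponent of the optimal rate, even when the within-client noise is polynomially small (Corollary 1). (3) We show that convexity, small total variation, or uniformly bounded noise removes the cost (Theorem 1 and Proposition 1).

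**Notations.** Vectors carry the Euclidean norm and derivatives carry the operator norm. We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. They never depend on a dimension. The notation $\tilde\Theta$ hides powers of $\log(2m)$ and $\log(2\beta\Delta/(\epsilon\sigma))$.

## 2 Problem Formulation

There are $m$ clients. Client $i$ holds $N\ge1$ samples from an unknown distribution $P_i$. All $n=mN$ samples are independent, and together they form the dataset $\mathcal S$. For a known loss $f(\theta;z)$ with $\theta\in\mathbb R^d$, the local and global population risks are

$$R_i(\theta)=\mathbb E_{z\sim P_i}f(\theta;z),\qquad R(\theta)=\frac1m\sum_{i=1}^mR_i(\theta).$$

A *learner* is any randomized map $\mathcal A$ from datasets to models. It knows which client holds each sample. Every federated algorithm run on $\mathcal S$ is a learner, whatever its number of rounds or local steps.

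## 3 Generalization and Sample Complexity

A learner that ignores its data has zero expected generalization gap. A lower bound for all learners must therefore also ask for a useful output. We use the standard non-convex criterion, a small population gradient, which is also the quantity that enters the bounds of [1].

**Definition 1.** The *per-client sample complexity* $N^*(\epsilon)$ is the least $N$ with the following property. For every dimension and every admissible loss, some learner satisfies

$$\Pr\big(\|\nabla R(\mathcal A(\mathcal S))\|\le\epsilon\big)\ge 3/4$$

for all admissible $P_1,\dots,P_m$. Admissibility refers to the assumptions in Section 5.

Suppose $N<N^*(\epsilon)$ and an algorithm drives the empirical gradient below $\epsilon/2$. Then on some instance its empirical and population gradients differ by more than $\epsilon/2$ with probability above $1/4$. Lower bounds on $N^*$ are thus generalization lower bounds for every convergent algorithm.

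## 4 A Sample-Optimal Federated Algorithm

Define

$$\kappa=1+\frac\sigma\epsilon+\min\Big\{\frac\zeta\epsilon,\sqrt m\Big\}.$$

A *uniform draw* selects a client uniformly at random and takes its next unused sample. The algorithm is SPIDER [10] with a choice between two kinds of checkpoint. It starts at $\theta_0=0$ and runs $\theta_{t+1}=\theta_t-g_t/(2\beta)$ for $\lceil40\beta\Delta/\epsilon^2\rceil$ steps.

- **Checkpoints.** When $\lceil\kappa\rceil$ divides $t$, the vector $g_t$ is an average of fresh gradients at $\theta_t$. If $\zeta\le\sqrt m\,\epsilon$, it uses $\lceil10(\sigma^2+\zeta^2)/\epsilon^2\rceil$ uniform draws. Otherwise it uses $\lceil10\sigma^2/(m\epsilon^2)\rceil$ samples from every client.
- **Other steps.** The increment $g_t-g_{t-1}$ is the average of $\nabla f(\theta_t;z)-\nabla f(\theta_{t-1};z)$ over $\lceil\kappa\rceil$ uniform draws.

The output is chosen uniformly among the iterates at which $g_t$ was computed.

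## 5 Main Results

The first three assumptions are those used in [1].

**Assumption 1.** Every $f(\cdot;z)$ is $L$-Lipschitz.

**Assumption 2.** For all $i$ and $\theta$, $\ \mathbb E_{z\sim P_i}\|\nabla f(\theta;z)-\nabla R_i(\theta)\|^2\le\sigma^2$.

**Assumption 3.** Every $f(\cdot;z)$ is $\beta$-smooth, that is, its gradient is $\beta$-Lipschitz.

**Assumption 4.** $R(0)-\inf R\le\Delta$, and $\|\nabla R_i(\theta)-\nabla R(\theta)\|\le\zeta$ for all $i$ and $\theta$.

In [1], heterogeneity is measured by $D_{max}=\max_i d_{TV}(P_i,\frac1m\sum_jP_j)$, and it enters the proofs through the bound $\zeta\le2LD_{max}$. Our upper bounds are proved in Appendix A, and the lower bound in Appendices B and C.

### 5.1 Convex loss functions

**Theorem 1.** *Suppose Assumptions 1–4 hold, every $f(\cdot;z)$ is convex, and $\epsilon\le\sqrt{\beta\Delta}$. Then, for every $\zeta$,*

$$N^*(\epsilon)\le C\Big(1+\frac{\sigma^2}{m\epsilon^2}\Big)\log^3\frac{2\beta\Delta}{\epsilon^2}.$$

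This is a direct adaptation of [13] and serves as a baseline. The bound is free of $\zeta$ and gives a linear speedup in $m$.

### 5.2 Non-convex losses

**Theorem 2.** *Suppose Assumptions 1–4 hold with $0<\epsilon,\sigma\le\sqrt{\beta\Delta}$ and $0\le\zeta\le\sqrt{\beta\Delta}\le L$. Then, for every $m\ge1$,*

$$\frac{\beta\Delta\,\kappa}{m\epsilon^2}\Big(C\log\frac{2\beta\Delta}{\epsilon\sigma}\Big)^{-C}\ \le\ N^*(\epsilon)\ \le\ C\Big(\frac{\beta\Delta\,\kappa}{m\epsilon^2}+\log 2m\Big).$$

The scale $\sqrt{\beta\Delta}$ is natural here, since a $\beta$-smooth loss with values in $[0,\Delta]$ has gradient norm at most $\sqrt{2\beta\Delta}$. Solving for $\epsilon$ gives the optimal rate.

**Corollary 1.** *Let $\beta=\Delta=L=1$, $n^{-10}\le\sigma\le1$, $\zeta\le1$ and $N\ge C\log2m$. The smallest population gradient norm that a learner can guarantee with probability $3/4$ is*

$$\tilde\Theta\bigg(\frac1{\sqrt n}+\Big(\frac\sigma n\Big)^{1/3}+\min\Big\{\Big(\frac\zeta n\Big)^{1/3},\ \frac1{(N\sqrt m)^{1/2}}\Big\}\bigg).$$

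We note three implications.

First, heterogeneity changes the exponent. Take $\sigma=n^{-10}$ and $m\ge N^2$. The optimal rate is $n^{-1/2}$ for identical clients and $n^{-1/3}$ for $\zeta=1$.

Second, linear speedup can fail for statistical reasons. With the same $\sigma$, with $\zeta=1$ and with $m\le N^2$, the rate is $(N\sqrt m)^{-1/2}$. Thus $m$ heterogeneous clients are worth about $\sqrt m$ identical ones.

Third, when $m\ge\zeta^2/\epsilon^2$ the complexity depends on $\sigma$ and $\zeta$ only through their sum, up to logarithms. This is the combination that appears in the stability bounds of [1].

The next result shows which features of the model the lower bound needs.

**Proposition 1.** *In the setting of Theorem 2, suppose in addition that either*

*(a) $D_{max}\le1/4$, or*

*(b) $\sup_\theta\|\nabla f(\theta;z)-\nabla R_i(\theta)\|\le\sigma$ for every $i$ and $P_i$-almost every $z$.*

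*Then the upper bound holds with $\kappa$ replaced by $1+\sigma/\epsilon$.*

Accordingly, the clients in our hard instance form groups with disjoint supports. Their samples are almost noiseless at each fixed model, but they are all misleading at the models to which the dataset leads the learner.

## 6 Conclusion

For non-convex losses, heterogeneity has a statistical cost that neither drift correction nor extra communication can remove. Theorem 2 identifies this cost up to logarithms.

The result is worst-case and dimension-free. The hard instance has triply exponential dimension, and we have not determined the smallest dimension in which the cost appears. The power of the logarithm is large and has not been optimized. Some deterioration of the lower bound as $\sigma\to0$ is necessary, since one sample per client suffices at $\sigma=0$.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Theorem 1

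Let $\lambda_j=2^j\epsilon^2/(128\Delta)$, and let $J$ be the least index with $\lambda_J\ge\beta$. Put $\hat\theta_0=0$. For $0\le j\le J$, let $\theta_j^*$ minimize

$$R(\theta)+\sum_{r\le j}\frac{\lambda_r}{2}\|\theta-\hat\theta_r\|^2 .$$

Let $\hat\theta_{j+1}$ minimize the same objective with $R$ replaced by the empirical risk of $b$ fresh samples per client.

The empirical objective is $\lambda_j$-strongly convex, and its gradient at $\theta_j^*$ has second moment at most $s^2:=\sigma^2/(mb)$. Hence $\mathbb E\|\hat\theta_{j+1}-\theta_j^*\|\le s/\lambda_j$.

The next population objective has gradient $\lambda_{j+1}(\theta_j^*-\hat\theta_{j+1})$ at $\theta_j^*$, so $\|\theta_{j+1}^*-\theta_j^*\|\le\|\hat\theta_{j+1}-\theta_j^*\|$. Summing gives $\lambda_r\mathbb E\|\theta_J^*-\hat\theta_r\|\le6s$ for $r\ge1$. Since $\lambda_0\|\theta_0^*\|^2\le2\Delta$, we also have $\lambda_0\mathbb E\|\theta_J^*\|\le\epsilon/8+2s$.

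Optimality of $\theta_J^*$ and smoothness now give

$$\mathbb E\|\nabla R(\hat\theta_{J+1})\|\le\epsilon/8+(6J+3)s.$$

Take the least $b\ge1$ for which this is at most $\epsilon/4$, and apply Markov's inequality. Each client uses $(J+1)b$ samples. ∎

### A.2 The upper bound in Theorem 2

First suppose that each client has an infinite stream of samples. Let $T$ be the number of steps and $e_t=g_t-\nabla R(\theta_t)$.

At a checkpoint, $\mathbb E\|e_t\|^2\le\epsilon^2/10$. Every other step adds a conditionally centered error with second moment at most $\beta^2\|\theta_t-\theta_{t-1}\|^2/\lceil\kappa\rceil$. Therefore

$$\sum_{t<T}\mathbb E\|e_t\|^2\le\frac{T\epsilon^2}{10}+\beta^2\sum_{t<T}\mathbb E\|\theta_{t+1}-\theta_t\|^2 .$$

Smoothness gives

$$R(\theta_{t+1})\le R(\theta_t)-\frac{\|\nabla R(\theta_t)\|^2-\|e_t\|^2}{4\beta}-\frac\beta2\|\theta_{t+1}-\theta_t\|^2 .$$

Summing, the output satisfies $\mathbb E\|\nabla R\|^2\le4\beta\Delta/T+\epsilon^2/10\le\epsilon^2/5$. It fails with probability at most $1/5$.

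A checkpoint costs at most $C\kappa^2$ samples, and $\kappa\le C\sqrt T$. The total cost is therefore at most $CT\kappa$. By a Chernoff bound, with probability at least $19/20$ no client supplies more than $C(T\kappa/m+\log2m)$ samples. ∎

### A.3 Proof of Proposition 1

(a) Any two of the $P_i$ dominate a common measure of mass at least $1/2$. By Cauchy–Schwarz, the mean gradient under its normalization is within $\sqrt2\sigma$ of both clients' gradients. So Assumption 4 holds with $\zeta=3\sigma$, and A.2 applies.

(b) Reserve one sample $z_i$ from each client. For a fresh sample $z$ from client $i$, use the loss

$$f(\theta;z)-f(\theta;z_i)+\frac1m\sum_jf(\theta;z_j).$$

Conditionally on the reserved samples, its mean under a uniform draw is $R$. It is $3\beta$-smooth, and its gradient is within $3\sigma$ of $\nabla R$. Apply A.2 using uniform draws only. ∎

## Appendix B. The Hard Instance

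**Proposition 2.** *Let $\ell$ be an integer exceeding a universal constant. Let $1\le h\le2^\ell$ and $\ell^2\le J\le2^\ell$ be integers, and put $k=h^2$. There are a loss $f$ and random distributions $\mathcal D_1,\dots,\mathcal D_k$ with the following properties. For any weights $p_g\in[1/(2k),2/k]$ summing to one, put $R=\sum_gp_g\mathbb E_{\mathcal D_g}f$. Then:*

*(a) Every $f(\cdot;z)$ is $\ell^{12}$-Lipschitz and $\ell^{12}$-smooth, and $R(0)-\inf R\le\ell J$.*

*(b) Under each $\mathcal D_g$, the gradient variance is at most $2^{-4\ell}$ at every point.*

*(c) Suppose a learner receives at most $Jh^3/\ell^2$ independent samples, each from a group $g$ chosen independently of $(\mathcal D_1,\dots,\mathcal D_k)$. With probability at least $0.9$, its output satisfies $\|\nabla R\|>\ell^{-12}/h$.*

Here is the plan. Each group has a hidden vector, whose high tensor powers cannot be guessed from few samples (B.1). Chain functions force a stationary point to contain such a power (B.2).

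A chain with about $Jh$ levels and gradient of order one is either too tall or too rough, by a factor $h$. However, the average of the rough chains over $h^2$ orthogonal blocks is very smooth. We therefore replace the rough variable by a record of Frank–Wolfe steps. A new step enters each sample's loss linearly, and it is frozen before the rough function is evaluated on it (B.3 and B.4).

Finally, the last steps are placed far above the initial value of the risk. There the tall chain can be switched on without increasing the gap, and it removes the stationary points at the end of the record (B.5).

Throughout, $H=J(h+1)$ and $\alpha=1/h$. Inequalities such as $C/\ell\le c/\sqrt\ell$ hold because $\ell$ is large. Fix a smooth nondecreasing function $w$ with $w=0$ on $(-\infty,0]$, $w=1$ on $[1,\infty)$ and $w(1/2)=1/2$. Since $w\ge0$ and $w''$ is bounded, $(w')^2\le Cw$.

### B.1 A hidden vector

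Let $q=2^{C_0\ell}$ and $n_0=\lfloor H/((C_0+1)\ell)\rfloor$. The universal integer $C_0$ is chosen in B.6, and the other constants $c,C$ do not depend on it.

Let $D=q^{n_0}$. Let $\mathcal H_0$ have orthonormal basis $\mathbf 1_{A,j}$, indexed by $A\in[q]^{n_0}$ and $0\le j\le q$. Draw independent uniform keys $\mathrm{key}(A)\in[q]$, and set

$$v=\frac1{\sqrt{2D}}\sum_A\big(\mathbf 1_{A,0}+\mathbf 1_{A,\mathrm{key}(A)}\big),\qquad v_0=\sqrt{\frac2D}\sum_A\mathbf 1_{A,0}.$$

Then $\|v\|=\langle v,v_0\rangle=1$, and $v_0$ does not depend on the keys. Put $\mathcal H_r=\mathcal H_0^{\otimes2^r}$ and $\phi_r=v^{\otimes2^r}$. Each $\phi_r$ is a unit vector with nonnegative coordinates.

For a label $z\in[q]$, let $E_z$ project onto the coordinates $(A,j)$ such that $z$ occurs in $A$. Let $\Pi_z$ be the orthogonal projection onto $\mathbb Rv+\operatorname{range}E_z$, and let $\Pi_*=vv^\top$. Note that $\Pi_z$ does not depend on $\mathrm{key}(A)$ when $z$ occurs in $A$.

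A projection $\Pi$ of $\mathcal H_0$ acts on $\mathcal H_r$ as $\Pi^{\otimes2^r}$, and blockwise on direct sums of these spaces.

**Lemma 1.** *(a) For uniform $z$ and every $x$ in such a direct sum,*
$$\mathbb E_z\|(\Pi_z-\Pi_*)x\|^2\le(2n_0/q)\|x\|^2.$$

*(b) Suppose $x\in\mathcal H_H$ has $\|x\|\le2\ell H$ and is computed from at most $n_0$ projections $\Pi_z$. Suppose the labels and all other information used are independent of the keys. Then $\Pr(\langle x,\phi_H\rangle>1)\le8\ell^2H^2/q$.*

*Proof.* (a) We have $\|E_zv\|^2\le n_0/q\le1/2$ and $\mathbb E_zE_z\preceq(n_0/q)I$. For $x\in\mathcal H_0$ orthogonal to $v$,

$$\|\Pi_zx\|^2=\|E_zx\|^2+\frac{\langle E_zv,E_zx\rangle^2}{1-\|E_zv\|^2}\le2\|E_zx\|^2 .$$

Hence $\mathbb E_z(\Pi_z-\Pi_*)\preceq(2n_0/q)(I-\Pi_*)$ on $\mathcal H_0$. For every $p$, telescoping gives

$$\Pi_z^{\otimes p}-\Pi_*^{\otimes p}\preceq\sum_{j=1}^p\Pi_*^{\otimes(j-1)}\otimes(\Pi_z-\Pi_*)\otimes I^{\otimes(p-j)}.$$

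The expectation of the right side is at most $(2n_0/q)(I-\Pi_*^{\otimes p})$. The left side is an orthogonal projection, so (a) follows.

(b) Pad the labels to a tuple $A\in[q]^{n_0}$, and condition on everything except $\mathrm{key}(A)$. Then $x$ is fixed and this key is uniform. Since $2^H\ge2^\ell D\ge2D\ln q$, the $q$ possible values of $\phi_H$ have pairwise inner products $(1-1/(2D))^{2^H}\le1/q$. Their Gram matrix has norm at most $2$. So at most $2\|x\|^2$ of them have inner product above $1$ with $x$. ∎

### B.2 Two chains

For blocks $x=(x_1,\dots,x_p)$ and scalars $\nu_j\in[-1,3]$, define

$$\mu_j(x)=\Big(1+\sum_{r\ge j}\|x_r\|^2\Big)^{1/2},\qquad \Gamma_p(x;\nu)=-\ln\Big(e^{-2p}+\sum_{j=1}^pe^{-j-\mu_j(x)-\nu_j}\Big)\in[0,2p].$$

Let $\rho(x)=x/\sqrt{1+\|x\|^2}$. For $x\in\mathcal H_r$ and $x'\in\mathcal H_{r-1}$, put $\mathrm{lk}(x,x')=\langle\rho(x),\rho(x')\otimes\rho(x')\rangle$. For blocks $x_0,\dots,x_p$ in consecutive spaces, the *one-scale chain* is

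$$G_p(x_0;x)=\Gamma_p\big(x;(\mathrm{lk}(x_j,x_{j-1}))_{j\le p}\big).$$

The *two-scale chain* has blocks $y_j\in\mathcal H_{j(h+1)}$ and $b_{j,r}\in\mathcal H_{(j-1)(h+1)+r}$, for $j\in[J]$ and $r\in[h]$. With $b_j=(b_{j,1},\dots,b_{j,h})$, it is

$$F(y_0;y,b)=\Gamma_J(y;\nu),\qquad \nu_j=\frac1hG_h(y_{j-1};hb_j)+\mathrm{lk}(y_j,b_{j,h}).$$

Let $\mathrm{sq}(x)=\big(1-w(\|x\|^2/(\ell H)^2-2)\big)x$. This map is the identity near the ball of radius $\ell H$, takes values of norm at most $2\ell H$, and has its first three derivatives bounded by $C$. For an orthogonal projection $\Pi$, set

$$G_\Pi(u)=G_H(\Pi v_0;\Pi\,\mathrm{sq}(u)),\qquad F_\Pi(y,b)=F(\Pi v_0;\Pi\,\mathrm{sq}(y),\Pi b).$$

**Lemma 2.** *The first three derivatives of $G_p$ and $G_\Pi$ are bounded by $C$. Both $F$ and $F_\Pi$ satisfy*

$$|F(y,b)-F(y,0)|\le4,\qquad\|\partial_y^i\partial_b^jF\|\le Ch^{(j-1)_+}\quad(1\le i+j\le3),$$

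*where for $F$ the variable $y$ includes $y_0$.*

*Proof.* The functions $\mu_j$ and $\mathrm{lk}$ have their first three derivatives bounded by $C$. A derivative of a log-sum-exp is a sum of joint cumulants of derivatives of the exponents, taken under the softmax weights. Its bound therefore does not depend on the number of terms. This proves the claim for $G_p$.

Each $\nu_j$ then satisfies the displayed derivative bound, and the same argument gives it for $F$. The first inequality holds because $\nu_j\in[-1,3]$. Composition with $\Pi$ and $\mathrm{sq}$ preserves these bounds. ∎

Let $\mathcal U,\mathcal Y,\mathcal B$ be the sets of coordinatewise nonnegative $u,y,b$ with norms at most $\ell H$, $\ell J$ and $\ell$, respectively.

**Lemma 3.** *The following hold with $\gamma=c/\sqrt\ell$.*

*(a) If $u\in\mathcal U$ and $\langle u_H,\phi_H\rangle\le1$, there is $u'$ with $u+u'\in\mathcal U$, $\|u'\|\le2$ and $\langle\nabla G_{\Pi_*}(u),u'\rangle\ge\gamma$.*

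*(b) If $(y,b)\in\mathcal Y\times\mathcal B$ and $\langle y_J,\phi_H\rangle\le1$, there is $(y',b')$ with $(y+y',b+b')\in\mathcal Y\times\mathcal B$, $\|y'\|,\|b'\|\le2$ and $\langle\nabla F_{\Pi_*}(y,b),(y',b')\rangle\ge\gamma$.*

*Proof.* Under $\Pi_*$, a block in $\mathcal H_r$ enters only through its inner product with $\phi_r$. We may therefore treat the blocks as nonnegative scalars, with $v_0$ replaced by $1$ and $\mathrm{lk}(x,x')=\rho(x)\rho(x')^2$. Both chains are nondecreasing in every scalar.

*A dichotomy for $\Gamma_p$.* Let $x\ge0$, $\|x\|\le2^{C\ell}$ and $x_p\le p$. Let $\pi_j=\partial\Gamma_p/\partial\nu_j$ be the softmax weights. We claim that one of the following holds:

1. $\|\nabla_x\Gamma_p\|\ge c/\sqrt\ell$.
2. Some $j$ has $\pi_j\ge c$ and $x_j\le1$, with either $j=1$ or $x_{j-1}\ge1/2$.

Write $M_j^2=\mu_j^2-1$ and $\mu_{p+1}=1$. The direction $\xi_r=x_r/\mu_r$ satisfies

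$$\|\xi\|^2=\sum_r\frac{\mu_r^2-\mu_{r+1}^2}{\mu_r^2}\le\ln\mu_1^2\le C\ell,\qquad\partial_\xi\mu_j\ge\frac{M_j^2}{\mu_j^2}.$$

So alternative 1 holds whenever the indices with $M_j\ge1/2$ have total weight at least a constant. Since $x_p\le p$, the term $e^{-2p}$ has weight at most $C\pi_p$. This settles the case in which every $M_j\ge1$.

Otherwise, let $j$ be the first index with $M_j<1$. Then $\pi_r\le Ce^{j-r}\pi_j$ for $r>j$, so $\sum_{r\le j}\pi_r\ge c$. Alternative 1 follows unless $\pi_j\ge c/2$ and $M_j<1/2$. In that case alternative 2 holds, because $x_{j-1}^2=M_{j-1}^2-M_j^2\ge3/4$ when $j>1$.

*Gradient lower bounds.* In alternative 2, the link gives a constant partial derivative in $x_j$, provided $x_0\ge1/2$ if $j=1$. By monotonicity no cancellation occurs. Hence

$$\|\nabla_xG_p(x_0;x)\|\ge c/\sqrt\ell\qquad\text{if }x_0\ge1/2\text{ and }x_p\le p. \tag{1}$$

For $F$, apply the dichotomy to $\Gamma_J$, and consider alternative 2. If $b_{j,h}\ge1$, then $\partial F/\partial y_j\ge c$. If $b_{j,h}<1$, then (1) applies to $G_h(y_{j-1};hb_j)$. In all cases $\|\nabla F\|\ge c/\sqrt\ell$.

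*Feasibility.* For every $x$ we have $\pi_j\le e^{2p+1-j-\mu_j}$. Splitting the sum at $\mu_j=4p$ gives $\langle\nabla_x\Gamma_p,x\rangle\le\sum_j\pi_j\mu_j\le Cp$. Together with $x\rho'(x)\le1$, this yields

$$\langle\nabla G_{\Pi_*},u\rangle\le CH,\qquad\langle\nabla_yF_{\Pi_*},y\rangle\le CJ,\qquad\langle\nabla_bF_{\Pi_*},b\rangle\le C.$$

Let $(\xi_y,\xi_b)$ be the unit vector along $\nabla F_{\Pi_*}$ in the original coordinates. It is coordinatewise nonnegative. Take $y'=\xi_y-y/(\ell J)$ and $b'=\xi_b-b/\ell$. These directions are feasible, and the derivative along them is at least $c/\sqrt\ell-C/\ell$. Part (a) is proved in the same way. ∎

### B.3 A manifold that freezes past steps

Set

$$\eta=\alpha\ell^{-2},\quad\tau=\alpha\ell^{-3},\quad\delta=\alpha\ell^{-10},\quad\Lambda=\ell^{11},\quad T=\lceil H/\delta\rceil,\quad S=(T+1)\ell.$$

From now on, $y,b,u$ denote $k$-tuples with components $y^g,b^g,u^g$, one for each group. A *record* is $a=(a_1,\dots,a_T)$, where each $a_t$ lies in the space of $b$. It determines the iterates

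$$b_0=0,\qquad d_t=a_t-\eta b_{t-1},\qquad b_t=b_{t-1}+d_t .$$

Let $\omega=(s,a)$, where $s\in\mathbb R$ is a clock. Put $\mathcal K=(\eta\mathcal B^k)^T$ and $\Omega=\mathbb R\times\mathcal K$. On the convex set $\Omega$ we have $b_t\in\mathcal B^k$, $\|a_t\|\le1/\ell$ and $\|d_t\|\le2/\ell$.

Define a norm on directions at $\omega$ by

$$\|(s',a')\|_\omega^2=(s')^2+\sum_t\lambda_t(s)^2\|a_t'\|^2,\qquad\lambda_t(s)=2^{(\min\{s,S\}-t\ell)_+}.$$

Thus step $t$ becomes exponentially expensive to change once the clock passes $t\ell$. We now realize this norm in Euclidean space.

For each integer $j\in[\ell,S]$, let $\xi^{(j)}$ be a random vector in the space of records, with independent coordinates. Each coordinate in block $t$ is a sum of $\lambda_t(j)^2$ independent uniform signs. Let $\psi_j(a)=\exp(\mathrm i\langle\xi^{(j)},a\rangle)$. This is a unit vector in $L^2$ of a finite probability space, which we view as a real Euclidean space.

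Put $w_j(s)=w(2(s-j)+2)\,w(2(j-s)+2)$, omitting the second factor when $j=S$. Define

$$\iota(s,a)=\big(s,\ a,\ (w_j(s)\psi_j(a))_{\ell\le j\le S}\big),\qquad\mathcal M=\iota(\Omega).$$

We write points of the ambient space as $X=(s,a,x)$.

**Lemma 4.** *The first three derivatives of $\iota$ at $\omega$ are bounded by $C$ with respect to $\|\cdot\|_\omega$. Moreover, there is a universal $r\in(0,1/2)$ such that the following hold where $\operatorname{dist}(X,\mathcal M)<2r$.*

*(a) $X$ has a unique nearest point $\bar X$ in $\mathcal M$. The gradient of $\operatorname{dist}(X,\mathcal M)^2$ is $2(X-\bar X)$, and it is locally $C$-Lipschitz.*

*(b) The function $\omega\mapsto\|X-\iota(\omega)\|$ has a unique unconstrained minimizer $\hat\omega(X)$. The map $\hat\omega$ is $C^2$, and its first two derivatives are bounded by $C$ when their values are measured in $\|\cdot\|_{\hat\omega(X)}$.*

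*Proof.* At most two of the $w_j$ are nonzero at any $s$, and for those $j$ the numbers $\lambda_t(j)$ and $\lambda_t(s)$ agree within a factor $2$. Differentiating $\psi_j$ in direction $a'$ multiplies it by $\mathrm i\langle\xi^{(j)},a'\rangle$. The derivative bounds follow from the inequalities of Hölder and Khintchine.

Next we show that

$$\|\iota(\omega)-\iota(\omega')\|\ge c\min\{1,\|\omega-\omega'\|_\omega\}. \tag{2}$$

Let $e$ denote the left side, and assume $e\le1$. Then $|s-s'|\le e$ and $\|a-a'\|\le e$, which proves (2) when $s\le\ell$. Otherwise let $j$ be an integer nearest to $\min\{s,S\}$. Then $w_j(s)=1$ and $|w_j(s')-1|\le Ce$, so $\|\psi_j(a)-\psi_j(a')\|\le Ce$. Since $0\le\cos z\le\exp(-z^2/2)$ for $|z|\le1$,

$$\langle\psi_j(a),\psi_j(a')\rangle\le\exp\Big(-\frac12\sum_t\lambda_t(j)^2\|a_t-a'_t\|^2\Big),$$

and (2) follows. In particular, $\|D\iota(\omega)\xi\|\ge c\|\xi\|_\omega$.

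Fix $\omega_0\in\Omega$, and use linear coordinates in which $\|\cdot\|_{\omega_0}$ is Euclidean. On the unit ball about $\omega_0$, the norms $\|\cdot\|_\omega$ agree with it within a factor $2$. Suppose $\|X-\iota(\omega_0)\|<3r$. Constrained and unconstrained minimizers exist because $\iota$ is proper. By (2), they all lie within $Cr$ of $\omega_0$.

On that ball, the Hessian of $\frac12\|X-\iota(\omega)\|^2$ is

$$D\iota^\top D\iota-\langle X-\iota,D^2\iota\rangle\succeq(c-Cr)I.$$

For small $r$, strong convexity makes both minimizers unique and $C$-Lipschitz in $X$. Uniqueness gives the gradient formula in (a).

For (b), apply the implicit function theorem to $D\iota(\omega)^\top(X-\iota(\omega))=0$. Two differentiations involve only the inverse of this Hessian and the first three derivatives of $\iota$. ∎

### B.4 The loss

A sample is a pair $(g,\Pi)$, where $g\in[k]$ and $\Pi$ is an orthogonal projection of $\mathcal H_0$. For this sample write

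$$\Phi(y,b)=-F_\Pi(y^g,b^g),\qquad\Psi(u)=-G_\Pi(u^g).$$

The model of step $t$ is

$$Q_t=\langle\nabla_b\Phi(y,b_{t-1}),d_t\rangle+C_1\alpha\|d_t\|^2,$$

where the universal constant $C_1$ is fixed in (5) below. Define

$$V(\omega,y)=\varpi(s)+\sum_{t=1}^T\Big[w(s-t\ell)\,Q_t+w\big(s-(t+1)\ell+1\big)\big(\Phi(y,b_t)-\Phi(y,b_{t-1})-Q_t\big)\Big],$$

$$\varpi(s)=\tau\sum_{t=1}^Tw(s-t\ell)-\frac\tau\ell\int_0^sw(z+2)\,w(S+1-z)\,dz .$$

Round $t$ is the clock interval $[t\ell,(t+1)\ell]$. Its first unit switches on $Q_t$, and its last unit replaces $Q_t$ by the true increment. The sawtooth $\varpi$ is bounded by $C\tau$.

Let $W(X)$ be a fixed smooth nondecreasing function of $\operatorname{dist}(X,\mathcal M)^2$. We take it to equal the squared distance when the distance is at most $r/2$, and to be constant when the distance is at least $r$. Let $\chi(X)\in[0,1]$ be a fixed smooth function of the squared distance, equal to $1$ at distances up to $r/4$ and to $0$ at distances from $r/2$ on. Finally, let

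$$Z=\{0\}\times\mathcal K\times\{0\}\subset\mathcal M,\qquad B(X)=\delta\sqrt{1+\operatorname{dist}(X,Z)^2}.$$

For $\theta=(X,y,u)$, the loss is

$$\begin{aligned}f(\theta;(g,\Pi))={}&B(X)+\chi(X)\,V(\hat\omega(X),y)+\Phi(y,0)+w(s/S)\,\Psi(u)\\&+\Lambda W(X)+\Lambda\sqrt{1+\operatorname{dist}\big((y,u),\mathcal Y^k\times\mathcal U^k\big)^2}.\end{aligned} \tag{3}$$

The second term is zero outside the support of $\chi$. The loss does not depend on any keys.

Each group $g$ has its own independent copy of B.1, with objects $\Pi_z^g,\Pi_*^g,\phi_H^g$. The distribution $\mathcal D_g$ is the law of $(g,\Pi_z^g)$ for uniform $z\in[q]$.

**Lemma 5.** *The first line of (3) is $C$-Lipschitz and $C$-smooth, and $f$ is $C\Lambda$-Lipschitz and $C\Lambda$-smooth. For every sample, $f(0)-\inf f\le2J+C$. For every $\theta$ and $g$,*

$$\mathbb E_z\big\|\nabla f(\theta;(g,\Pi^g_z))-\nabla f(\theta;(g,\Pi_*^g))\big\|^2\le2^{C\ell}/q. \tag{4}$$

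*Proof.* On the support of $\chi$, the point $\hat\omega(X)$ is within Euclidean distance $1$ of $\Omega$. At such points $\|a_t\|\le2$, $\eta\|b_t\|\le2$ and $\|d_t\|\le4$.

During round $t$, the earlier terms of $V$ telescope to $\Phi(y,b_{t-1})-\Phi(y,0)$, and the later terms vanish. So $|V|\le C$.

With respect to $\|\cdot\|_\omega$, the linear map $a\mapsto d_t$ has norm at most $C$, and $a\mapsto b_{t-1}$ has norm at most $C2^{-\ell}\le C/h$. In the last unit of the round, $a\mapsto b_t$ also has norm at most $C/h$. These factors cancel the powers of $h$ in Lemma 2. Hence the first two derivatives of $V$ in $(\omega,y)$ are bounded by $C$ in the local norm. The same holds for $s\le\ell$ and for $s\ge S$. By Lemma 4 and the chain rule, the second term of (3) is $C$-Lipschitz and $C$-smooth.

The remaining regularity claims follow from Lemmas 2 and 4(a), the convexity of $Z$ and $\mathcal Y^k\times\mathcal U^k$, and $|\Psi|\le2H\le S$.

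For the gap, $w(s/S)\le C|s|/S$ and $S\ge\ell H/\delta$ give $B+w(s/S)\Psi\ge0$. So $f\ge\Lambda-2J-C$, while $f(0)\le\Lambda+C$.

It remains to prove (4). Let $A\ge1$, and let $\Upsilon$ have its first two derivatives bounded by $A$ on a ball about the origin that contains $x$ and has radius at most $A$. Then

$$\Pi_z\nabla\Upsilon(\Pi_zx)-\Pi_*\nabla\Upsilon(\Pi_*x)=\Pi_z\big(\nabla\Upsilon(\Pi_zx)-\nabla\Upsilon(\Pi_*x)\big)+(\Pi_z-\Pi_*)\nabla\Upsilon(\Pi_*x).$$

By Lemma 1(a), this difference has second moment at most $CA^4n_0/q$. So does $\Upsilon(\Pi_zx)-\Upsilon(\Pi_*x)$.

The sample-dependent parts of $V$, $\Phi$ and $\Psi$ have the form $\Upsilon(\Pi x)$ with

$$x=(s,v_0,\mathrm{sq}(y^g),\mathrm{sq}(u^g),a_1^g,\dots,a_T^g),$$

where $\Pi$ acts as the identity on $s$. These parts are constant in $s$ outside $[0,S]$, so we may restrict $s$ to that interval. Since $h,H,T\le2^{C\ell}$, we can take $A=2^{C\ell}$. The maps $\hat\omega,\chi,\mathrm{sq},w$ do not depend on the sample and have bounded first derivatives. This proves (4). ∎

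### B.5 Stationary points reveal the hidden vectors

Let $R_*=\sum_gp_gf(\cdot;(g,\Pi_*^g))$. Given $\theta$, let $(\bar y,\bar u)$ be the projection of $(y,u)$ onto $\mathcal Y^k\times\mathcal U^k$. Call group $g$ *solved* if

$$\langle\bar y_J^g+\bar u_H^g,\phi_H^g\rangle>1.$$

Both summands contribute nonnegatively, so both parts of Lemma 3 apply to an unsolved group.

**Lemma 6.** *If the unsolved groups have total weight at least $1/2$, then $\|\nabla R_*(\theta)\|>\epsilon_0$, where $\epsilon_0=\alpha/\Lambda=\delta/\ell$.*

*Proof.* In this proof, $\Phi,\Psi,Q_t,V$ denote the $p_g$-weighted averages over the samples $(g,\Pi_*^g)$. Let $E$ denote the average of the first line of (3).

Different groups use orthogonal blocks, and $p_g\le2/h^2$. Lemma 2 therefore gives

$$\|\nabla\Phi\|,\ \|\nabla\Psi\|\le C\alpha,\qquad\|\nabla_b^2\Phi\|\le C_1\alpha. \tag{5}$$

This fixes $C_1$, and it implies

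$$\Phi(y,b_t)-\Phi(y,b_{t-1})\le Q_t. \tag{6}$$

Suppose for a contradiction that $\|\nabla R_*(\theta)\|\le\epsilon_0$.

*Step 1: $(y,u)$ is almost feasible.* By the block structure, the $(y,u)$-gradient of $E$ has norm at most $C\alpha$. The last term of (3) then forces $\|(y,u)-(\bar y,\bar u)\|\le C\alpha/\Lambda=C\epsilon_0$.

The gradient of that term has nonpositive inner product with any direction $\xi$ that is feasible at $(\bar y,\bar u)$. Hence $\langle\nabla E(\theta),\xi\rangle\ge-\epsilon_0\|\xi\|$ for all such $\xi$.

*Step 2: $s<S/2$.* Otherwise $w(s/S)\ge1/2$. Use the direction of Lemma 3(a) in the unsolved groups, and zero in the others. Its norm is at most $2h$. At $\bar u$, the derivative of $E$ along it is at most $-\gamma/4$. By Step 1 and smoothness, that derivative is at least $-C\epsilon_0h=-C\ell^{-11}$. This is a contradiction.

*Step 3: $X$ is close to $\mathcal M$.* The term $w(s/S)\Psi$ contributes at most $CH/S\le C\delta/\ell$ to the $X$-gradient. Suppose that $\operatorname{dist}(X,\mathcal M)\ge r/2$. Then the rest of the $X$-gradient is $\nabla B+\Lambda\nabla W$. Since $Z\subset\mathcal M$, we have $\|\nabla B\|\ge c\delta$. We show that the sum also has norm at least $c\delta$, which is a contradiction.

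If the distance is at least $r$, then $\nabla W=0$. Otherwise write $\bar X=\iota(\bar\omega)$ with $\bar\omega=(\bar s,\bar a)$. The vector $\nabla W$ is a nonnegative multiple of $X-\bar X$. There are two cases.

- Suppose $\bar s\le\ell-1$. All $w_j$ and $w_j'$ vanish at $\bar s$. First-order optimality shows that $\bar s=s$ and that $\bar a$ is the projection of $a$ onto $\mathcal K$. Thus $X-\bar X=(0,a-\bar a,x)$, while $\nabla B$ is a positive multiple of $(s,a-\bar a,x)$. So $\langle\nabla B,\nabla W\rangle\ge0$.
- Suppose $\bar s>\ell-1$. The vector $\xi=\partial_s\iota(\bar\omega)=(1,0,\xi_x)$ has norm at most $C$ and is orthogonal to $X-\bar X$. Since $\|x\|$ and $\operatorname{dist}(a,\mathcal K)$ are at most $C$, we get $\langle\nabla B,\xi\rangle\ge\delta(s-C)/\sqrt{s^2+C}\ge\delta/2$.

Hence the distance is below $r/2$. There $\|\Lambda\nabla W\|=2\Lambda\|X-\bar X\|$, while $\|\nabla E\|\le C$. So $\|X-\bar X\|\le C/\Lambda$, and $\chi=1$ near $X$.

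By (5), the $\omega$-derivative of $V$ at $\hat\omega(X)$ is at most $C\alpha$ in the local norm. Therefore $\|\nabla_XE\|\le C\alpha$, and the bound improves to $\|X-\bar X\|\le C\epsilon_0$.

*Step 4: a step is being switched on.* Let $\bar\theta=(\bar X,\bar y,\bar u)$. If $\bar\omega+\omega'\in\Omega$, optimality of $\bar\omega$ gives $\langle\nabla W(X),D\iota(\bar\omega)\omega'\rangle\le0$. Since $E$ is $C$-smooth,

$$\langle\nabla E(\bar\theta),\xi\rangle\ge-C\epsilon_0\|\xi\| \tag{7}$$

for $\xi=D\iota(\bar\omega)\omega'$, and also for the directions of Step 1.

If $\bar s<-1$, then $\partial_sV\le0$, $\partial_sB\le-\delta/2$, and the term $w(s/S)\Psi$ vanishes nearby. This contradicts (7). So $-1\le\bar s\le S$.

From here on, all quantities are evaluated at $(\bar\omega,\bar y)$. Using $\hat\omega\circ\iota=\mathrm{id}$ and $\|\nabla B\|\le\delta$, we obtain from (7)

$$D_\omega V[\omega']\ge-C\delta\|\omega'\|_{\bar\omega}\qquad\text{whenever }\bar\omega+\omega'\in\Omega. \tag{8}$$

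On the other hand, (6) gives

$$\partial_sV\le-\frac\tau\ell+\sum_tw'(\bar s-t\ell)(Q_t+\tau).$$

At most one summand is nonzero, and $\tau/\ell=\delta\ell^6$. By (8), some $t$ satisfies $w'(\bar s-t\ell)(Q_t+\tau)\ge\tau/(2\ell)$. By (5), $Q_t+\tau\le C\alpha/\ell$, so $w'(\bar s-t\ell)\ge c\ell^{-3}$. Consequently

$$\bar s\in(t\ell,t\ell+1),\qquad Q_t>-\tau,\qquad w(\bar s-t\ell)\ge c\ell^{-6}. \tag{9}$$

Near this point, $V+\Phi(y,0)=\varpi(s)+\Phi(y,b_{t-1})+w(s-t\ell)Q_t$.

*Step 5: a descent direction.* Apply Lemma 3(b) at $(\bar y^g,b_{t-1}^g)$ in each unsolved group, and use zero in the others. This gives feasible directions $y',b'$ of norm at most $2h$ such that, at $(\bar y,b_{t-1})$,

$$\langle\nabla_y\Phi,y'\rangle+\langle\nabla_b\Phi,b'\rangle\le-\gamma/2 .$$

Suppose the first term is at most $-\gamma/4$. By Lemma 2, the derivative of $Q_t$ along $y'$ is at most $C\sum_gp_g\|d_t^g\|\le C/\ell$ in absolute value. So the derivative of $E$ along $y'$ is at most $-\gamma/8$, contradicting (7).

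Otherwise the second term is at most $-\gamma/4$. The point $a_t^*=\eta(b_{t-1}+b')$ lies in $\eta\mathcal B^k$, and its step is $\eta b'$. Hence

$$Q_t(a_t^*)\le-\eta\gamma/4+4C_1\alpha\eta^2h^2=-\eta\big(\gamma/4-4C_1\ell^{-2}\big)\le-2\tau .$$

The function $Q_t$ is convex in $a_t$. By (9), the derivative of $V$ in the direction $a_t^*-\bar a_t$ is at most $-c\ell^{-6}\tau=-c\ell\delta$. Since $\lambda_t(\bar s)\le2$, this direction has local norm at most $1$. This contradicts (8). ∎

### B.6 Proof of Proposition 2

Choose $C_0$ so that the right side of (4) is at most $2^{-4\ell}$ and $8\ell^2H^2/q\le1/100$. Then take $\ell$ large. Parts (a) and (b) follow from Lemma 5. By (4) and Jensen's inequality,

$$\sup_\theta\|\nabla R(\theta)-\nabla R_*(\theta)\|\le2^{-2\ell}\le\epsilon_0/2 .$$

For (c), condition on the groups and labels of all samples. Since $Jh^3/\ell^2\le n_0k/8$, at most $k/8$ groups receive more than $n_0$ samples. Their total weight is at most $1/4$.

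By Lemma 1(b), each remaining group is solved by the learner's output with probability at most $1/100$. By Markov's inequality, the solved groups among them have weight at most $1/4$ with probability at least $0.96$. On this event, Lemma 6 gives $\|\nabla R\|>\epsilon_0/2\ge\ell^{-12}/h$. ∎

## Appendix C. Proof of the Lower Bound in Theorem 2

Let $\ell=\lceil C\log(2\beta\Delta/(\epsilon\sigma))\rceil$ with $C$ large, and let

$$\varsigma=\sigma+\min\{\zeta,\sqrt m\,\epsilon\}=(\kappa-1)\epsilon\le2\sqrt{\beta\Delta}.$$

If $\beta\Delta/\epsilon^2<\ell^{50}$, then $\beta\Delta\kappa/\epsilon^2\le3\ell^{75}$, and the claim follows from $N^*\ge1$. Otherwise set

$$h=\max\Big\{1,\Big\lfloor\frac{\varsigma}{\epsilon\ell^{25}}\Big\rfloor\Big\},\qquad J=\Big\lfloor\frac{\beta\Delta}{\epsilon^2h^2\ell^{37}}\Big\rfloor,\qquad A=\epsilon h\ell^{12},\qquad\varrho=\frac{A\ell^{12}}\beta .$$

We have $\epsilon h\le2\sqrt{\beta\Delta}\,\ell^{-25}$. Thus $h\le2^\ell$ and $\ell^2\le J\le2^\ell$, and Proposition 2 applies.

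Use the rescaled loss $A\varrho\,f(\theta/\varrho;z)$. It is $\beta$-smooth, and its Lipschitz constant is at most $\epsilon h\ell^{24}\le\sqrt{\beta\Delta}\le L$. Its gap is at most $A\varrho\ell J\le\Delta$. Its gradient variance under each $\mathcal D_g$ is at most $A^22^{-4\ell}\le\sigma^2$. When $h\ge2$, its Lipschitz constant is also at most $\varsigma/4$.

Assign distributions to the clients as follows.

- **$h=1$.** Every client has distribution $\mathcal D_1$.
- **$h\ge2$ and $\sigma\ge\varsigma/2$.** Every client has the uniform mixture of the $\mathcal D_g$. The dissimilarity is zero, and the variance is at most $(\varsigma/4)^2\le\sigma^2$.
- **$h\ge2$ and $\sigma<\varsigma/2$.** Now $\varsigma\le2\zeta$ and $\varsigma\le2\sqrt m\,\epsilon$, so $k=h^2\le m$. Split the clients into $k$ groups whose sizes differ by at most one, and give group $g$ the distribution $\mathcal D_g$. The weights lie in $[1/(2k),2/k]$, and the dissimilarity is at most $\varsigma/2\le\zeta$.

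In each case Assumptions 1–4 hold for every choice of keys. If $mN\le Jh^3/\ell^2$, Proposition 2(c) shows that any learner has $\|\nabla R\|>A\ell^{-12}/h=\epsilon$ with probability at least $0.9$. By averaging, the same holds for some fixed choice of keys.

Since $h\ge\kappa/(3\ell^{25})$, we conclude that

$$mN^*(\epsilon)>\frac{Jh^3}{\ell^2}\ge\frac{\beta\Delta\,h}{2\epsilon^2\ell^{39}}\ge\frac{\beta\Delta\,\kappa}{\epsilon^2\ell^{65}} .\qquad∎$$
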